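# Determining input-output properties of slightly nonlinear systems: The gap between sure and randomized certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven tests for integral quadratic constraints (IQCs) usually certify a property for all systems that could have produced the data. We determine the cost of this requirement for slightly nonlinear systems. These are causal, time-invariant systems within a known incremental $l_2$-distance $\eta$ of some unknown FIR model with $L$ taps, $m$ inputs and $p$ outputs. Even if the true distance is at most $\eta/2$ and there is no noise, such a sure certificate for a dynamic cone of radius $O(\eta)$ needs a trajectory whose length is exponential in $m$ and, up to a logarithm, quadratic in $L$. For every length $N\ge160mL$ and unrestricted input amplitudes, we find the smallest certifiable radius up to a factor $O(\ln N)$.

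Both barriers disappear if a small failure probability is accepted for each fixed system. For fixed $\epsilon>0$, one trajectory with a designed Gaussian input and $O((m+p)L)$ samples, up to logarithmic factors, then suffices. A semidefinite program returns an infinite-horizon incremental cone of radius $(2+\epsilon)\eta$ with a noncausal center, or $(3+\epsilon)\eta$ with a causal one. Gaussian measurement noise adds a term that vanishes with the data length. No state dimension, smoothness or fading memory is assumed. If the distance is only bounded non-incrementally, both barriers persist under randomization.

## 1 Introduction

Feedback theorems need little information about a plant. A gain bound, a passivity index or, more generally, an IQC [1] can be enough to guarantee closed-loop stability. This has motivated methods that infer such properties from measurements. For linear time-invariant (LTI) systems, the fundamental lemma [2] allows one to verify dissipativity from a single trajectory [3,4]. Koch, Berberich, Köhler and Allgöwer [5] extended this to IQCs and computed the tightest dynamic cone containing the system by a semidefinite program (SDP). The data length they require is linear in the horizon and in the number of inputs. They interpret the radius of the cone as a nonlinearity measure [6], and they name slightly nonlinear systems as the next case to be treated.

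The rigorous results that followed largely share one principle, known as set membership or data informativity [7]: a property is accepted if every system consistent with the data and the prior knowledge has it. This principle has been applied to linear systems [8,9] and to polynomial systems with measured state [10]. For Lipschitz input-output maps, it has been applied by covering the input space with samples [11,12]. The latter approach needs no structure, but it is far from the economy of one short trajectory.

Can that economy be recovered if the plant is known to be almost linear? We show that the answer depends on the notion of certificate. Our prior knowledge is that a causal, time-invariant plant differs from some FIR model of length $L$ by an operator of incremental gain at most $\eta$. Under the informativity principle the answer is negative for every input signal, even if the true plant is linear. At data lengths of order $mL$, the certified radius exceeds $\eta$ by a factor of order $\sqrt{mL}$, up to logarithms. If the certificate only has to be correct with high probability over a designed random input, the answer is positive. For $p=O(m)$, the same data length, up to logarithms, gives a constant factor.

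Several ingredients have precedents. For single-input linear systems with bounded noise, worst-case identification needs exponentially many samples in the $l_1$-norm [13] and quadratically many in the $H_\infty$-norm [14]. Finite-sample $H_\infty$ bounds for linear systems with stochastic noise are given in [15]. Losses of order $\sqrt{m/\ln N}$ are familiar from convex geometry [16] and from misspecified linear models [17]. Best linear approximations under Gaussian or multisine excitation have a long history [18,19,20], and the Gaussian integration by parts behind them also controls the bias of our estimator. To our knowledge, two things are new. The first is a nearly tight lower bound for sure certificates that survives time invariance and an incremental bound. The second is a worst-case certificate from one trajectory of nearly linear length, without any forgetting assumption.

Sec. 3 treats sure certificates and Sec. 4 randomized ones. Sec. 5 shows which parts of the randomized result cannot be improved. Standard facts are collected in the Appendix.

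## 2 Problem Formulation

### 2.1 Notation

The Euclidean norm is $|\cdot|$, and $\mathbb C^k$ is identified with $\mathbb R^{2k}$ when convenient. We write $\|\cdot\|$ for the spectral norm and for the norm of $l_2^m$, the space of square summable sequences $\mathbb Z\to\mathbb R^m$. The unit delay is $S$, the imaginary unit is $\mathrm i$, and $e_1$ is the first unit vector. Quotients $0/0$ are read as zero. The set $\mathcal F_L$ consists of the real FIR systems with frequency response
$$H(\omega)=\sum_{k=0}^{L-1}h_ke^{-\mathrm ik\omega},\qquad h_k\in\mathbb R^{p\times m}.$$

### 2.2 Setup

A *system* is a causal map $G:l_2^m\to l_2^p$ with $G(0)=0$ and $GS=SG$. Its gain and incremental gain are
$$\|G\|=\sup_{u}\frac{\|G(u)\|}{\|u\|},\qquad \|G\|_{\rm inc}=\sup_{u,u'}\frac{\|G(u)-G(u')\|}{\|u-u'\|}.$$
We use the same notation for noncausal maps. For an LTI operator, both quantities equal the essential supremum of the norm of its frequency response.

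**Definition 1.** The incremental and the plain nonlinearity measure of $G$ are
$$\eta_L(G)=\min_{H\in\mathcal F_L}\|G-H\|_{\rm inc},\qquad \eta_L^0(G)=\min_{H\in\mathcal F_L}\|G-H\|.$$

Clearly $\eta_L^0\le\eta_L$. The minimizing model is unknown throughout.

**Example 2.** Consider $x_{t+1}=Ax_t+Bu_t+f(x_t)$, $y_t=C_yx_t$, where $A$ is Schur stable and $f$ is $\theta$-Lipschitz with $f(0)=0$. Let $a$ be the gain of $(zI-A)^{-1}$. If $\theta a<1$, the incremental small-gain theorem gives
$$\eta_L(G)\le\frac{\theta a^2\|B\|\|C_y\|}{1-\theta a}+\sum_{k\ge L}\|C_yA^{k-1}B\|.$$
Thus $\eta_L$ accounts for both the nonlinearity and the tail of the linear part. The state dimension does not appear.

A *trajectory from rest* is a sequence $\{u_t,y_t\}_{t=0}^{N-1}$ with $y_t=G(u)_t$, where $u_t=0$ for $t<0$.

### 2.3 Data-Driven Certificates for Integral Quadratic Constraints

A multiplier is an essentially bounded Hermitian matrix function with $P(-\omega)=\overline{P(\omega)}$. The system $G$ satisfies the IQC defined by $P$ if $\langle w,Pw\rangle\ge0$ for all $w=(u,G(u))$. It satisfies the incremental IQC if this holds for all differences of such pairs.

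A *center* is a bounded real LTI operator $C$, not necessarily causal. The dynamic cone $(C,\gamma)$ is the IQC with multiplier
$$P_{C,\gamma}=\begin{pmatrix}\gamma^2I-C^*C&C^*\\ C&-I\end{pmatrix}.$$
It states that $\|G-C\|\le\gamma$, and its incremental version states that $\|G-C\|_{\rm inc}\le\gamma$. For causal $C$, these bounds also hold over every finite horizon. The choice $C=0$ gives a gain bound.

**Definition 3.** Let $\eta>0$ be given.

**(i)** A trajectory from rest *surely certifies* the cone $(C,\gamma)$ if $\|G-C\|\le\gamma$ for every system $G$ that has this trajectory and satisfies $\eta_L(G)\le\eta$.

**(ii)** A procedure gives a *randomized certificate* with confidence $1-\delta$ if, for each fixed $G$ with $\eta_L(G)\le\eta$, the cone it returns contains $G$ with probability at least $1-\delta$.

In (ii), the probability refers to the experiment. No distribution is placed on the system. With these notions, we will

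- determine the smallest surely certifiable radius in Sec. 3,
- construct a randomized certificate from one short trajectory in Sec. 4,
- and establish the limits of randomization in Sec. 5.

## 3 Data-Based Characterization of Sure Certificates

For a lower bound, we hide a large resonance from the data and let the nonlinearity cancel it along the measured trajectory. The difficulty is that the cancelling operator must be time-invariant and have small incremental gain. Any two windows of the input can then be compared, which gives about $N^2$ constraints. The following lemma shows that their combined effect is only of order $N\ln N$. It is a scale-free Euclidean counterpart of the hypercube edge count used for locally decodable codes in [21].

**Lemma 4.** *Let $z_1,\dots,z_T$ be points in a finite-dimensional Euclidean space, and let $\Pi_1,\Pi_2,\dots$ be the orthogonal projections onto mutually orthogonal subspaces. For each $j$, let $E_j$ be the edge set of a graph on $\{1,\dots,T\}$ with maximum degree at most two. Then*
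$$\sum_j\sum_{\{a,b\}\in E_j}\frac{|\Pi_j(z_a-z_b)|^2}{|z_a-z_b|^2}\le2T\ln T.$$

**Proof.** Choose an index uniformly at random and call the corresponding point $z$. Observe $\sqrt s\,z+g$, where $g$ is an independent standard Gaussian vector. Let $\hat z$ be the conditional mean of $z$, and put $\mathrm{mmse}(s)=\mathbb E|\hat z-z|^2$. By (A1),
$$\int_0^\infty\mathrm{mmse}(s)\,ds\le2\ln T.$$

Let $p_a$ and $\mathbb E_a$ denote the density of the observation and the expectation, given the index $a$. Since $|x-x'|^2+|x-x''|^2\ge\frac12|x'-x''|^2$,
$$\mathbb E_a|\Pi_j(\hat z-z_a)|^2+\mathbb E_b|\Pi_j(\hat z-z_b)|^2\ge\tfrac12|\Pi_j(z_a-z_b)|^2\int\min(p_a,p_b).$$
Each index lies in at most two edges of $E_j$. Hence
$$\mathrm{mmse}(s)\ge\frac1{4T}\sum_j\sum_{\{a,b\}\in E_j}|\Pi_j(z_a-z_b)|^2\int\min(p_a,p_b).$$
For $z_a\ne z_b$, the last integral equals $\mathbb P(2|g_1|>\sqrt s\,|z_a-z_b|)$. Its integral over $s\in(0,\infty)$ is $4/|z_a-z_b|^2$, which proves the claim. ∎

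**Theorem 5.** *Suppose $\{u_t,y_t\}_{t=0}^{N-1}$ is a trajectory from rest of a system $G_0$ with $\eta_L(G_0)\le\eta/2$. Put $T=N+L$ and*
$$\kappa^2=\max\Big\{1,\frac{m}{6\ln T}\Big\}\cdot\max\Big\{1,\frac{mL^2}{16\,T\ln T}\Big\}.$$
*Then every cone surely certified by this trajectory has radius $\gamma\ge\kappa\eta/10$.*

**Proof.** Put $\eta'=\eta/2$. Call a system $G$ *hidden* if $\eta_L(G)\le\eta'$ and $G(u)_t=0$ for $0\le t<N$. Both $G_0+G$ and $G_0-G$ are then admissible in Def. 3(i). The triangle inequality gives $\gamma\ge\|G\|$, so it suffices to construct hidden systems of large gain.

*Step 1: a filter bank.* Let $n=\lceil L/2\rceil$ and $\omega_q=2\pi q/n$ for $0\le q<n$. Define the windows $x_t=(u_t,\dots,u_{t-2n+2})$ and
$$X_t(q)=\frac1{\sqrt n}\sum_{k=0}^{n-1}e^{\mathrm i\omega_qk}u_{t-k},\qquad A_q(x_t)=\frac1n\sum_{\tau=0}^{n-1}e^{\mathrm i\omega_q\tau}X_{t-\tau}(q).$$
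Here $A_q$ is a fixed linear map from windows to $\mathbb C^m$. Stack $X_t=(X_t(q))_q\in\mathbb C^{nm}$. By Parseval's identity, $|X_{s-\tau}-X_{t-\tau}|\le|x_s-x_t|$ for $0\le\tau<n$. The Cauchy–Schwarz inequality therefore gives, for every $w\in\mathbb C^m$,
$$\frac{|w^*A_q(x_s-x_t)|^2}{|x_s-x_t|^2}\le\frac1n\sum_{\tau=0}^{n-1}\frac{|w^*(X_{s-\tau}(q)-X_{t-\tau}(q))|^2}{|X_{s-\tau}-X_{t-\tau}|^2}.\tag{1}$$
Let $\mathcal A_q$ be the set of vectors $A_q(x_s-x_t)/|x_s-x_t|$ with $-1\le s,t<N$. By (1), it lies in the unit ball. It has fewer than $T^2$ nonzero elements.

*Step 2: a poorly tested frequency.* For each $q$, build an orthonormal basis $w_{q,1},\dots,w_{q,m}$ of $\mathbb C^m$ as follows. Let $\beta_{q,j}$ be the largest distance of an element of $\mathcal A_q$ from the complex span of $w_{q,1},\dots,w_{q,j-1}$. Take for $w_{q,j}$ the normalized residual of a maximizer. Once the distance is zero, complete the basis arbitrarily. Then $1\ge\beta_{q,1}\ge\dots\ge\beta_{q,m}$.

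If $\beta_{q,j}>0$, the maximizing pair $(s,t)$ makes the left side of (1), with $w=w_{q,j}$, equal to $\beta_{q,j}^2$. The edges $\{s-\tau,t-\tau\}$, $0\le\tau<n$, form a graph of maximum degree at most two.

Apply Lemma 4 to the at most $T$ points $X_{-n},\dots,X_{N-1}$. The subspace with index $(q,j)$ is the complex line spanned by $w_{q,j}$ in the $q$-th component. We obtain
$$\sum_{q,j}\beta_{q,j}^2\le\frac{2T\ln T}{n}.$$
Hence some $q$ satisfies $\sum_j\beta_{q,j}^2\le2T\ln T/n^2$. For this $q$ and $j_0=\lceil m/2\rceil$,
$$\beta_{q,j_0}^2\le\min\Big\{1,\frac{16\,T\ln T}{mL^2}\Big\}.$$

*Step 3: a poorly tested direction.* Choose $w$ uniformly on the unit sphere of the orthogonal complement of $w_{q,1},\dots,w_{q,j_0-1}$. This space has complex dimension $\lfloor m/2\rfloor+1$, and $|w^*a|\le\beta_{q,j_0}$ for all $a\in\mathcal A_q$.

If $\xi=6\ln T/m<1$, then $m\ge2$, and (A2) gives for each $a\in\mathcal A_q$
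$$\mathbb P\big(|w^*a|^2>\xi\beta_{q,j_0}^2\big)\le(1-\xi)^{\lfloor m/2\rfloor}\le e^{-\xi m/3}=T^{-2}.$$
By a union bound in this case, and trivially if $\xi\ge1$, there is a unit vector $w$ with
$$|w^*A_q(x_s-x_t)|\le\kappa^{-1}|x_s-x_t|\qquad(-1\le s,t<N).\tag{2}$$

*Step 4: the hidden system.* The functional $w^*A_q$ defines a complex FIR filter of length $2n-1\le L$. Its response at $\omega_q$ is $\sqrt n\,w^*$. Its real or its imaginary part therefore defines a real filter of gain at least $\sqrt n/2$. Call that functional $h$, and set
$$\phi(x)=\min_{-1\le t<N}\big(h(x_t)+\kappa^{-1}|x-x_t|\big).$$
This is the McShane extension. It is $\kappa^{-1}$-Lipschitz, and (2) gives $\phi(x_t)=h(x_t)$. In particular $\phi(0)=0$, because $x_{-1}=0$. Define
$$G(v)_t=\frac{\eta'\kappa}{\sqrt{2n}}\,(h-\phi)(v_t,\dots,v_{t-2n+2})\,e_1.\tag{3}$$
Each input sample lies in $2n-1$ windows, so the part of $G$ involving $\phi$ has incremental gain at most $\eta'$. The other part belongs to $\mathcal F_L$. Thus $G$ is hidden, and $\|G\|\ge\eta'(\kappa/\sqrt8-1)$.

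A second hidden system is the dead zone acting on the first input channel,
$$G(v)_t=2\eta'\,\mathrm{sign}(v_{t,1})\max\{0,|v_{t,1}|-b\}\,e_1,\tag{4}$$
with $b\ge\max_t|u_t|$. It has gain $2\eta'$ and incremental distance $\eta'$ from the map $v\mapsto\eta'v_{\cdot,1}e_1$. Altogether,
$$\gamma\ge\eta'\max\{2,\kappa/\sqrt8-1\}\ge\frac{2\kappa\eta'}{3\sqrt8}\ge\frac{\kappa\eta}{10}.\qquad∎$$

The theorem applies to every realized input. It therefore covers persistently exciting, random and closed-loop experiments alike. In particular, a sure certificate of radius $b\eta$ requires
$$T\ge\exp\Big(\frac{m}{600\,b^2}\Big)\qquad\text{and}\qquad T\ln T\ge\frac{mL^2}{1600\,b^2}.\tag{5}$$

The next result shows that the bound is nearly attained. It combines two standard devices, sinusoidal testing and nets of directions.

**Theorem 6.** *Let $N\ge160mL$ and*
$$\bar\kappa^2=1+\frac{m}{\ln\big(1+N/(mL^2)\big)}.$$
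*There are a deterministic input of length at most $N$, with geometrically growing amplitude, and a convex program with the following property. From the noise-free trajectory from rest of any system $G$, the program computes $\hat H\in\mathcal F_L$ such that*
$$\|\hat H-H\|\le c_0\bar\kappa\,\|G-H\|\qquad\text{for all }H\in\mathcal F_L.$$
*Here $c_0$ is an absolute constant. In particular, the trajectory surely certifies the cone $(\hat H,(1+c_0\bar\kappa)\eta)$, also in its incremental version.*

**Proof.** Fix integers $k\ge1$ and $1\le s\le5L$. Split the input channels into $g=\lceil m/k\rceil$ groups of size at most $k$. Let $\mathcal W$ be the union of $1/2$-nets of the real unit spheres of these groups. By (A3), we may take $\mathcal W$ to have at most $m5^k$ elements. Splitting a complex vector into its real and imaginary parts, and then into groups, gives for every complex matrix $A$
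$$\|A\|\le2\sqrt{2g}\max_{w\in\mathcal W}|Aw|.\tag{6}$$

Split the frequencies $\omega_q=2\pi q/(8L)$, $0\le q\le4L$, into at most $10L/s$ sets of size at most $s$. Let $c_q$ be the signal $\cos(\omega_qt)$, scaled to unit energy over $8L$ samples. Enumerate the pairs of a frequency set $Q$ and a direction $w\in\mathcal W$. For the $j$-th pair, apply
$$2^{j/2}\,w\sum_{q\in Q}c_q$$
during $16L$ samples. The total length is at most $160mL^25^k/s$.

Let $\|\cdot\|_j$ be the norm over the second half of the $j$-th block. Choose $\hat H\in\mathcal F_L$ to minimize $\max_j2^{-j/2}\|y-\hat Hu\|_j$.

Fix $H$, and put $\eta_0=\|G-H\|$ and $D=\hat H-H$. The input energy up to the end of block $j$ is at most $2^{j+2}s$. By causality, the objective at $H$ is at most $2\sqrt s\,\eta_0$. On the second half of each block, $Du$ is in steady state. Hence
$$\sum_{q\in Q}|D(\omega_q)w|^2=2^{-j}\|Du\|_j^2\le16s\eta_0^2.$$
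By (A4), $\|D\|\le\max_q\|D(\omega_q)\|+\frac\pi8\|D\|$. Together with (6), this yields $\|D\|\le16\sqrt{2gs}\,\eta_0$.

It remains to choose $k$ and $s$. Let $x=N/(mL^2)$.

- If $x\le800$, take $k=1$ and $s=\lceil800/x\rceil\le5L$.
- If $x>800$, take $s=1$ and $k=\lfloor\log_5(x/160)\rfloor$.

In both cases the length is at most $N$, and $gs$ is at most an absolute multiple of $\bar\kappa^2$. The last assertion follows because all systems with the measured trajectory lead to the same $\hat H$. ∎

For $N\ge160mL$ we have $\bar\kappa=O(\kappa\ln N)$. If also $N\ge(mL^2)^2$, then $\bar\kappa=O(\kappa)$. Up to logarithms, the optimal sure radius thus decreases like $\eta\,mL/\sqrt N$ until $N$ reaches $mL^2$. At that point it is about $\eta\sqrt m$, and further progress is only logarithmic in $N$. The input of Thm. 6 serves to prove tightness and is not proposed for practical use.

## 4 Data-Driven Inference with Random Inputs

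The hidden system (3) is tailored to the realized input. A system that is fixed before the input is drawn cannot be tailored in this way, and we now exploit this.

We also allow noise and an unknown initial condition. The plant may have been driven, for $t<0$, by a fixed unknown input $u^-\in l_2^m$. We measure $y=G(u)+v$, where $u$ includes $u^-$. The stacked noise vector $v$ is centered Gaussian, independent of the input, with covariance at most $\sigma^2I$. It may be colored.

### 4.1 Experiment and Estimator

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Let $K=2^J$ be the smallest power of two with $K\ge200L/\epsilon$. Put
$$d=9(m+p)+\ln(10K/\delta),$$
and choose an integer $R\ge(200/\epsilon)^2d$. Set
$$\varrho=\sqrt{d/R}\le\epsilon/200,\qquad M=2KR,\qquad r=mK,\qquad\nu_q=2\pi q/M.$$
We group the frequency lines $R\le q<KR$ in two ways:

- into *cells* $I_c=\{cR,\dots,(c+1)R-1\}$, for $1\le c<K$;
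- into *octaves* $Q_j=\{2^jR,\dots,2^{j+1}R-1\}$, for $0\le j<J$.

Each cell lies in one octave. Draw independent vectors $U_q\in\mathbb C^m$ whose real and imaginary parts are independent standard Gaussian vectors.

The experiment consists of consecutive stages $j=0,\dots,J-1$, without resets. Stage $j$ has local time $t=-K,\dots,M+r-1$ and input
$$u_t=\sqrt{2/M}\;\mathrm{Re}\sum_{q\in Q_j}U_qe^{\mathrm i\nu_qt}.\tag{7}$$
Each stage lasts at most $2M$ samples, and the total length is $N=JK(2R+m+1)$. For the smallest admissible $R$,
$$N=O\Big(\epsilon^{-3}L\,\ln\frac{2L}\epsilon\,\Big(m+p+\ln\frac{2L}{\epsilon\delta}\Big)\Big).\tag{8}$$

For $q\in Q_j$, compute in the local time of stage $j$
$$Y_q=(\mathcal D_jy)_q:=\frac1r\sum_{s=0}^{r-1}\sqrt{2/M}\sum_{t=s}^{s+M-1}y_te^{-\mathrm i\nu_qt}.\tag{9}$$
For a model $F\in\mathcal F_L$, define the residual correlations
$$\mathcal E_c(F)=\frac1{2R}\sum_{q\in I_c}\big(Y_q-F(\nu_q)U_q\big)U_q^*.$$

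**Algorithm 1.**

1. Apply the input (7) and compute (9).
2. Find $\hat H\in\mathcal F_L$ minimizing $\max_c\|\mathcal E_c(\hat H)\|$. This is an SDP.
3. For $\omega\in(0,\pi)$, put $c(\omega)=\max\{1,\lfloor K\omega/\pi\rfloor\}$ and $\hat C(\omega)=\hat H(\omega)+\mathcal E_{c(\omega)}(\hat H)$. Extend $\hat C$ by conjugate symmetry.

The algorithm uses neither $\eta$ nor $\sigma$. Upper bounds on them are needed only to state the radius.

### 4.2 Guarantees for the Infinite Horizon

Let $H$ attain the minimum $\eta_L(G)<\infty$. In this subsection, write $\eta=\eta_L(G)$ and $\Delta=G-H$.

By Parseval's identity, $\mathcal D_j$ is an average of contractions and hence a contraction. The map from $(U_q)$ to the input is isometric on one period of each stage, so its norm is at most $\sqrt2$. Since $K\ge L$, the signal $Hu$ is in steady state on the samples used in (9). Therefore
$$Y_q=H(\nu_q)U_q+Z_q,\qquad Z_q=\big(\mathcal D_j(\Delta(u)+v)\big)_q\quad(q\in Q_j).\tag{10}$$

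The distortions $Z_q$ are neither independent nor centered. Without fading memory, the system could also store energy and release it later in a single cell. The next lemma rules this out in the mean. It is the reason for visiting the octaves from low to high frequency.

**Lemma 7.** *If $\|u^-\|^2\le R$, then $\sum_{q\in Q_j}|\mathbb EZ_q|^2\le16\eta^2R$ for every $j$.*

**Proof.** By causality, we may set the input to zero after stage $j$. Let $\mu=\mathbb E\Delta(u)$, so that $\mathbb EZ_q=(\mathcal D_j\mu)_q$. Put $k=K/2^{j+1}$.

The signal (7) of stage $j'$ is stationary, with power $m2^{j'}/K$. The powers of the stages $j'\le j$ therefore sum to at most $m/k$. Hence $\mathbb E\|u\|^2\le R+2Mm/k$. With $k\le K/2$, this gives
$$\frac kr\|\mu\|\le\eta\,\frac kr\sqrt{R+2Mm/k}\le\frac32\eta\sqrt R.\tag{11}$$

Let $u'$ be the input obtained by replacing each $U_q$ with $e^{\mathrm ik\nu_q}U_q$ and keeping $u^-$. It has the same distribution as $u$, so time invariance gives $S^k\mu=\mathbb E\Delta(S^ku')$.

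The contributions of any one stage to $u$ and to $S^ku'$ agree except on $2k$ samples. These are the first $k$ samples of the stage and the $k$ samples after its end. The stages are independent and centered, so
$$\mathbb E\|u-S^ku'\|^2\le4\|u^-\|^2+2k\cdot m/k\le6R.$$
The incremental bound now yields
$$\|\mu-S^k\mu\|\le\eta\sqrt{6R}.\tag{12}$$

Write $(\mathcal D_j\mu)_q=\sqrt{2/M}\sum_ta_t\mu_te^{-\mathrm i\nu_qt}$. The weights $a_t$ are supported in $[0,M+r)$ and satisfy $|a_t-a_{t-k}|\le k/r$. Moreover,
$$(1-e^{-\mathrm ik\nu_q})(\mathcal D_j\mu)_q=\big(\mathcal D_j(\mu-S^k\mu)\big)_q+\sqrt{2/M}\sum_t(a_t-a_{t-k})\mu_{t-k}e^{-\mathrm i\nu_qt}.$$
The last sum extends over at most $2M$ consecutive samples. As a vector indexed by $q\in Q_j$, that term therefore has norm at most $\sqrt2\,(k/r)\|\mu\|$.

For $q\in Q_j$ we have $k\nu_q\in[\pi/2,\pi)$, and hence $|1-e^{-\mathrm ik\nu_q}|\ge\sqrt2$. By (11) and (12),
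$$|\mathcal D_j\mu|\le(\sqrt3+\tfrac32)\eta\sqrt R\le4\eta\sqrt R.\qquad∎$$

The fluctuations are controlled by an inequality of Hanson–Wright type, see [22]. We prove the version we need.

**Lemma 8.** *Let $g$ be a standard Gaussian vector. Let $f=f(g)\in\mathbb R^{2R}$ be $\Lambda$-Lipschitz in $g$, and let $\xi\in\mathbb R^{2R}$ be linear in $g$ and standard Gaussian. If $1\le d\le R$, then with probability at least $1-5e^{-d}$,*
$$\langle f,\xi\rangle-\mathbb E\langle f,\xi\rangle\le14\Lambda\sqrt{Rd}+|\mathbb Ef|\sqrt{2d}.$$

**Proof.** The Gaussian variable $\langle\mathbb Ef,\xi\rangle$ exceeds $|\mathbb Ef|\sqrt{2d}$ with probability at most $e^{-d}$. For the remaining part we may assume $\Lambda=1$.

The functions $V_\pm=|f-\mathbb Ef\pm\xi|$ are $2$-Lipschitz. By (A5), $\operatorname{Var}V_\pm\le4$. Applying (A5) to each coordinate gives $\mathbb EV_\pm^2\le8R$. With probability at least $1-4e^{-d}$, both functions satisfy $|V_\pm-\mathbb EV_\pm|\le2\sqrt{2d}$. In that case,
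$$|V_\pm^2-\mathbb EV_\pm^2|\le16\sqrt{Rd}+8d+4\le28\sqrt{Rd}.$$
The claim follows from $\langle f-\mathbb Ef,\xi\rangle=(V_+^2-V_-^2)/4$. ∎

These lemmas lead to the main positive result.

**Theorem 9.** *Let $G$ be any system with $\eta_L(G)<\infty$. Suppose $\|u^-\|^2\le R$, and suppose the noise is centered Gaussian, independent of the input, with covariance at most $\sigma^2I$. Then, with probability at least $1-\delta$, Algorithm 1 returns a center $\hat C$ and a causal center $\hat H\in\mathcal F_L$ with*
$$\|G-\hat C\|_{\rm inc}\le(2+\epsilon)\,\eta_L(G)+32\varrho\sigma,$$
$$\|G-\hat H\|_{\rm inc}\le(3+\epsilon)\,\eta_L(G)+32\varrho\sigma.$$

**Proof.** By (10), $\mathcal E_c(H)=\frac1{2R}\sum_{q\in I_c}Z_qU_q^*$.

*Step 1: the mean.* For unit vectors $a\in\mathbb C^p$ and $b\in\mathbb C^m$,
$$\mathrm{Re}(a^*Z_qU_q^*b)=\mathrm{Re}(a^*Z_q)\,\mathrm{Re}(b^*U_q)+\mathrm{Im}(a^*Z_q)\,\mathrm{Im}(b^*U_q).\tag{13}$$
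Replace $U_q$ by $U_q+sb$ or by $U_q+s\,\mathrm ib$, with $s$ real. The change in the input has energy $s^2$ on one period, and at most $2s^2/M$ on each of the other $(m+1)K$ samples of the stage. Thus $Z_q$ changes by at most $\eta|s|\sqrt{1+(m+1)/R}$.

By (A6), each of the two terms in (13) has expectation at most $\eta\sqrt{1+(m+1)/R}$. It follows that
$$\|\mathbb E\,\mathcal E_c(H)\|\le(1+\varrho)\eta.$$

*Step 2: the fluctuations.* Write $v$ as a linear image of a standard Gaussian vector. Let $g$ collect that vector and all the $U_q$. Apply Lemma 8 to
$$f=(a^*Z_q)_{q\in I_c},\qquad\xi=(b^*U_q)_{q\in I_c}.$$
Here $\Lambda\le\sqrt2\eta+\sigma$, and $|\mathbb Ef|\le4\eta\sqrt R$ by Lemma 7. Apply it also to $f=(a^*U_q)_{q\in I_c}$ with a unit vector $a\in\mathbb C^m$, where $\Lambda=1$ and $\mathbb Ef=0$.

Take a union bound over all cells and over $1/4$-nets for $a$ and $b$, see (A3). The failure probability is at most $10K\,9^{4(m+p)}e^{-d}\le\delta$. Outside this event, all cells satisfy
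$$\|\mathcal E_c(H)\|\le(1+27\varrho)\eta+14\varrho\sigma\le(1+\epsilon/7)\eta+14\varrho\sigma=:\theta,\tag{14}$$
$$\Big\|\frac1{2R}\sum_{q\in I_c}U_qU_q^*-I\Big\|\le14\varrho.\tag{15}$$
The rest of the proof is deterministic.

*Step 3: a bound uniform over models.* For $D\in\mathcal F_L$, put
$$\Gamma_c(D)=\frac1{2R}\sum_{q\in I_c}D(\nu_q)U_qU_q^*.$$
For $q\in I_{c(\omega)}$ we have $|\nu_q-\omega|\le2\pi/K$. By (15) and positive semidefiniteness of $U_qU_q^*$,
$$\Big\|\frac1{2R}\sum_{q\in I_{c(\omega)}}(\nu_q-\omega)^kU_qU_q^*\Big\|\le(1+14\varrho)(2\pi/K)^k.$$
Expand $D(\nu_q)$ in its Taylor series at $\omega$ and bound the derivatives by (A4). For all $D\in\mathcal F_L$ and all $\omega\in(0,\pi)$, this gives
$$\|\Gamma_{c(\omega)}(D)-D(\omega)\|\le\big[14\varrho+(1+14\varrho)(e^{2\pi L/K}-1)\big]\|D\|\le\frac\epsilon9\|D\|.\tag{16}$$

*Step 4: the two centers.* Let $D=\hat H-H$, so that $\Gamma_c(D)=\mathcal E_c(H)-\mathcal E_c(\hat H)$. By (14) and the minimality of $\hat H$, we have $\|\Gamma_c(D)\|\le2\theta$. Then (16) yields
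$$\|\hat H-H\|\le\frac{2\theta}{1-\epsilon/9}\le(2+\epsilon)\eta+32\varrho\sigma.$$
Moreover, with $c=c(\omega)$,
$$\hat C(\omega)-H(\omega)=\mathcal E_c(H)+D(\omega)-\Gamma_c(D).$$
Hence
$$\|\hat C-H\|\le\theta\,\frac{1+\epsilon/9}{1-\epsilon/9}\le(1+\epsilon)\eta+32\varrho\sigma.$$
Adding $\|G-H\|_{\rm inc}=\eta$ completes the proof. ∎

Although the experiment is random, the conclusion holds for all pairs of inputs over the infinite horizon. The bounds do not involve the gain of the plant. For fixed $L,m,p,\epsilon,\delta$, the noise term decreases like $N^{-1/2}$.

The two notions of certificate can now be compared on the same data. Let $p\le m$, $\epsilon=1$, $\sigma=0$ and $u^-=0$, fix $\delta$, and take the smallest $R$. Suppose the prior bound is $\eta$ and the plant satisfies $\eta_L(G)\le\eta/2$. Then the trajectory (7) gives a randomized certificate of radius $3\eta$. By Thm. 5 and (8), every sure certificate from this same trajectory has radius at least of order $\eta\sqrt{mL}$, up to logarithmic factors.

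The cone also settles general IQCs, up to a margin proportional to its radius.

**Corollary 10.** *Let $C$ be $\hat C$ or $\hat H$, and let $\gamma>0$ be at least the corresponding bound in Thm. 9. On the event of that theorem, the following holds for all multipliers $P$ simultaneously.*

**(i)** *If $P(\omega)\succeq\tau P_{C,\gamma}(\omega)$ almost everywhere for some $\tau\ge0$, then $G$ satisfies the incremental IQC defined by $P$.*

**(ii)** *Such a $\tau$ exists whenever all pairs $w=(u,G(u))$ satisfy*
$$\langle w,Pw\rangle\ge4\gamma\|P\|(1+\|G\|+\gamma)\|u\|^2.$$

**Proof.** Part (i) follows from $\|G-C\|_{\rm inc}\le\gamma$.

For (ii), take any pair $w'=(u,y)$ with $\|y-Cu\|\le\gamma\|u\|$. Then $\|y-G(u)\|\le2\gamma\|u\|$. The values of the quadratic form at $w'$ and at $(u,G(u))$ differ by at most the stated margin, so $\langle w',Pw'\rangle\ge0$. Since $\gamma>0$, the S-lemma (A7) gives $\tau\ge0$ such that $P-\tau P_{C,\gamma}$ is a positive semidefinite operator. This is the asserted frequency-domain inequality. ∎

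In particular, the multiplier may be optimized after the data have been seen, as in [5], without any loss of confidence.

**Remark 11.** The test signal may be scaled by any factor $s>0$, since $u\mapsto G(su)/s$ has the same nonlinearity measure as $G$. The hypothesis on the past then reads $\|u^-\|^2\le s^2R$, and $\sigma$ is replaced by $\sigma/s$.

## 5 Limits of Randomized Certificates

In this section, a *procedure* chooses $N$ input samples, possibly at random and depending on earlier outputs. It observes the noise-free response from rest and returns a center $\hat C$. We first record two elementary limits.

**Proposition 12.** *Consider any procedure.*

**(i)** *If $N<mL$, there is $G\in\mathcal F_L$ such that $\|G-\hat C\|>0=\eta_L(G)$ almost surely.*

**(ii)** *For all $\eta>0$ and $\delta<1/2$, there is a system with $\eta_L(G)\le\eta$ such that $\|G-\hat C\|\ge2\eta$ with probability greater than $\delta$.*

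**Proof.** (i) Draw the coefficients of $G$ as independent standard Gaussian variables. The data reveal at most $N$ linear functionals of the $mL$ coefficients of its first row. Given the data and the randomness of the procedure, these coefficients are Gaussian on an affine space of positive dimension. Hence $\hat C=G$ has probability zero. By Fubini's theorem, this also holds for some fixed $G$.

(ii) Take the dead zone (4) with $\eta'=\eta$. Choose $b$ so large that the input generated in response to zero outputs stays below $b$ with probability greater than $2\delta$. On this event, the procedure returns the same center for $G$ and $-G$. That center has distance at least $\|G\|=2\eta$ from one of them. ∎

Thus the factor $2$ in Thm. 9 is optimal. For $p=O(m)$ and fixed $\epsilon$, the length (8) is optimal up to logarithms. Since the slope of the dead zone is arbitrary, the same argument shows that the prior bound $\eta$ cannot itself be obtained from finitely many data.

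It remains to ask whether the plain nonlinearity measure would have been enough. It is not.

**Theorem 13.** *Let $\eta>0$ and*
$$\kappa_0^2=\max\Big\{1,\frac{m}{2\ln(8N)}\Big\}\cdot\max\Big\{1,\frac{L^2}{32N}\Big\}.$$
*For every procedure, there is a system with $\eta_L^0(G)\le\eta$ such that*
$$\|G-\hat C\|\ge(\kappa_0/\sqrt8-1)\,\eta$$
*with probability at least $3/8$.*

**Proof.** Condition on the randomness of the procedure, and let $u$ be the input it generates when all outputs are zero. We use the notation of the proof of Thm. 5. Put
$$b_q=\max_{0\le t<N}\frac{|A_q(x_t)|^2}{|x_t|^2}\le1.$$
Apply (1) with one window equal to $x_{-1}=0$, and sum over an orthonormal basis of vectors $w$. This gives
$$b_q\le\frac1n\sum_{t=0}^{N-1}\frac{|X_t(q)|^2}{|X_t|^2},\qquad\text{hence}\qquad\sum_qb_q\le\frac Nn.$$

Choose $q$ uniformly, and choose $w$ independently and uniformly on the unit sphere of $\mathbb C^m$. By Markov's inequality, $b_q\le32N/L^2$ with probability at least $7/8$. By (A2) and a union bound, with probability at least $7/8$,
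$$|w^*A_q(x_t)|^2\le\min\Big\{1,\frac{2\ln(8N)}m\Big\}\,|A_q(x_t)|^2\qquad(0\le t<N).$$
Let $h$ be the real functional selected from $w^*A_q$ as in Step 4. With probability at least $3/4$, we then have $|h(x_t)|\le\kappa_0^{-1}|x_t|$ for all $0\le t<N$.

Now let $\phi(x)$ be $h(x)$ clipped to the interval $[-\kappa_0^{-1}|x|,\kappa_0^{-1}|x|]$. Define $G$ by (3), with $\eta$ and $\kappa_0$ in place of $\eta'$ and $\kappa$. This system depends on $(q,w)$ but not on $u$. As before,
$$\eta_L^0(G)\le\eta,\qquad\|G\|\ge(\kappa_0/\sqrt8-1)\eta.$$

On the event above, induction over time shows that the procedure observes only zeros, both for $G$ and for $-G$. Its center has distance at least $\|G\|$ from one of them. With an additional random sign, the asserted error therefore occurs with probability at least $3/8$. Averaging gives a fixed choice of $q$, $w$ and the sign with the same property. ∎

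## 6 Conclusion and Outlook

For causal, time-invariant systems within a known incremental distance of an FIR model, IQCs can be inferred from one trajectory of nearly linear length, up to a margin proportional to that distance. Both the probabilistic notion of certificate and the incremental nature of the bound are necessary for this. If either is dropped, a radius proportional to the nonlinearity requires data that are exponential in the number of inputs and essentially quadratic in the model length.

The numerical constants were not optimized, and those of Thm. 9 are too large for direct practical use. Other open points are the logarithmic gap between Thms. 5 and 6, the optimal dependence on $\epsilon$ and $p$, and whether a causal center can attain the factor $2$ at nearly linear data length.

## A Appendix

We state the known results used in the proofs. Throughout, $g$ is a real standard Gaussian vector.

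**(A1) Information and estimation error** [23]. Let $z$ be independent of $g$ and have finite second moment. Then
$$\frac d{ds}I(z;\sqrt s\,z+g)=\frac12\,\mathrm{mmse}(s).$$
If $z$ takes at most $T$ values, the mutual information is at most $\ln T$. Hence $\int_0^\infty\mathrm{mmse}(s)\,ds\le2\ln T$.

**(A2) Random directions.** Let $w$ be uniform on the unit sphere of $\mathbb C^k$, let $a\ne0$, and let $0\le\xi<1$. Then $\mathbb P(|w^*a|^2>\xi|a|^2)=(1-\xi)^{k-1}$.

**(A3) Nets** [24]. The unit sphere of $\mathbb R^k$ has an $\alpha$-net with at most $(1+2/\alpha)^k$ points. The maximum of a seminorm on the sphere is at most twice its maximum on a $1/2$-net. For $1/4$-nets of two complex unit spheres, $\|A\|\le2\max_{a,b}\mathrm{Re}(a^*Ab)$.

**(A4) Bernstein's inequality.** For $D\in\mathcal F_L$, the derivatives with respect to $\omega$ satisfy $\|D^{(k)}(\omega)\|\le L^k\|D\|$. The matrix case follows from the scalar one applied to $a^*D(\omega)b$.

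**(A5) Gaussian Poincaré and concentration inequalities** [25]. If $f$ is real-valued and $\Lambda$-Lipschitz, then $\operatorname{Var}f(g)\le\Lambda^2$ and
$$\mathbb P\big(|f(g)-\mathbb Ef(g)|>\Lambda\sqrt{2d}\big)\le2e^{-d}.$$

**(A6) Gaussian integration by parts.** For a real-valued Lipschitz function $f$ and a vector $b$,
$$\mathbb E[f(g)\langle b,g\rangle]=\frac d{ds}\mathbb Ef(g+sb)\Big|_{s=0}.$$

**(A7) S-lemma** [26]. Let $\sigma_0,\sigma_1$ be quadratic forms on a real vector space, with $\sigma_1$ positive at some point. If $\sigma_1(w)\ge0$ implies $\sigma_0(w)\ge0$, then $\sigma_0\ge\tau\sigma_1$ for some $\tau\ge0$.
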